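# Matching the Full Log with Four Reverse Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse General Value Functions (Reverse GVFs) allow an agent to detect anomalies from a few reverse returns instead of a log of its past. We determine how much detection power this costs when the reward and discount functions are designed for the task. We measure power by the false alarm exponent, as a fraction of that of the full log. In every finite ergodic system, one reverse return keeps at least 81.45% against any given anomaly, and the constant is sharp. Two come arbitrarily close to 100%, four attain it, and three never do. If the anomaly is unknown and has $N$ free parameters, $2N+1$ reverse returns come arbitrarily close to the full log against all anomalies at once, and at least $N$ are needed. The discount *function* is essential: with constant discounts, no fixed number of reverse returns guarantees any positive fraction.

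## 1 Introduction

An agent with little memory has to summarize its past as it goes. Zhang et al. (2020) propose to do so with the *reverse return*, a discounted sum of past rewards. Its conditional mean given the current state is a Reverse GVF. Both this mean and the conditional distribution satisfy reverse Bellman equations, so they can be learned by bootstrapping. An unusual reverse return then indicates an anomaly.

Consider their example of a microdrone that moves among four locations and is inspected occasionally. It should fly clockwise with probability 0.1, but a fault may change this probability at an unknown time. An inspector who has the flight log can compute a likelihood ratio. An inspector who has only a reverse return sees one number, in which old and recent events are mixed. Zhang et al. note that accuracy is being exchanged for memory, but do not quantify the exchange. Since a reverse return may use any reward and discount, we ask:

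**Question 1.** *How much of the detection power of the full log can the best reverse return keep?*

**Question 2.** *How many reverse returns are needed to keep all of it?*

One might expect that no finite number is enough. The likelihood ratio weights all steps after the fault equally and ignores the earlier ones, while a reverse return forgets gradually. Constant discounts do fail badly (Appendix A). But a discount that depends on the transition makes the reverse return a nonlinear function of the path, and a few such functions can certify the shape of the whole path.

In this paper, we answer both questions for all finite ergodic systems.

| Reverse returns | Fraction of the full log's exponent |
|---|---|
| One | at least $\kappa=0.8145\ldots$, and exactly $\kappa$ in the worst case |
| Two or three | arbitrarily close to 1, never equal to 1 |
| Four | 1 |
| Any fixed number, constant discounts | 0 in the worst case |

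All our designs are explicit. The negative results cover all rewards, discounts and tests, provided that the reverse returns are read with finite resolution. We also treat anomalies that are not known in advance.

## 2 Background

We consider a Markov Decision Process (MDP) with a finite state space $\mathcal S$, finitely many actions, and a fixed policy. A transition is a tuple $y=(s,a,o,s')$, where $o$ is a reading from a finite set, such as the energy consumed. We write $y^-\doteq s$ and $y^+\doteq s'$. Let $\mathcal Y$ be the set of possible transitions.

**Assumption 1.** *The nominal chain is ergodic. An anomaly changes the probabilities of the transitions but not the set $\mathcal Y$.*

The assumption is in force throughout. It covers changes of the policy, of the dynamics and of the readings.

A *flow* is a strictly positive probability vector $\nu$ on $\mathcal Y$ under which $y^-$ and $y^+$ have the same marginal $d_\nu$. Its forward and backward kernels are
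$$P_\nu(y)\doteq \nu(y)/d_\nu(y^-),\qquad \bar P_\nu(y)\doteq \nu(y)/d_\nu(y^+).$$
Flows correspond one to one to chains with transition set $\mathcal Y$. They form a relatively open convex set $\mathcal M$ of dimension $N\doteq|\mathcal Y|-|\mathcal S|$. We use $p$ for the nominal flow, $q\ne p$ for the anomalous one, and $\langle\nu,f\rangle$ for $\sum_y\nu(y)f(y)$. The relative entropy rate is
$$I(\nu)\doteq\langle \nu,\log(P_\nu/P_p)\rangle,\qquad D\doteq I(q)>0 .$$

At an inspection, let $Y_1,Y_2,\dots$ be the past transitions, *most recent first*, and let $S\doteq Y_1^+$ be the current state. Under $\mathbb P_0$ the chain is stationary with flow $p$. Under $\mathbb P_m$ it switches to the kernel $P_q$ for the last $m$ steps.

As Zhang et al. (2020) allow, the reward $r:\mathcal Y\to\mathbb R$ and the discount $\gamma:\mathcal Y\to[0,1]$, $\gamma\not\equiv1$, may depend on the transition. After a transition $y$, the agent updates $\bar G\leftarrow r(y)+\gamma(y)\bar G$. At the inspection,
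$$\bar G=\sum_{j\ge1}r(Y_j)\prod_{i<j}\gamma(Y_i).$$
The Reverse GVF and its distributional version are the mean and the law of $\bar G$ given $S$ under $\mathbb P_0$.

Our benchmark is the Chernoff–Stein lemma for Markov chains. Consider tests on the full log that detect anomalies of age at least $n$ with probability tending to 1. Their best false alarm probability is $e^{-nD+o(n)}$. (This follows from the ergodic theorem and Eqs (5) and (6) below.)

## 3 Monitoring with Reverse Returns

A *monitor of size $k$* specifies $k$ pairs $(r_i^n,\gamma_i^n)$ for each large $n$. We fix units by requiring that $\|r_i^n\|_\infty/\|1-\gamma_i^n\|_\infty$ be bounded in $n$, which keeps the reverse returns of order one. The inspector sees $S$ and the vector $\bar G\in\mathbb R^k$.

The digits of an exact real number can store the whole log, so we require tests to tolerate a small reading error. For $B\subset\mathcal S\times\mathbb R^k$, let $B^\Delta$ be the set of $(s,g)$ such that $\|g-g'\|_\infty<\Delta$ for some $(s,g')\in B$. A monitor *achieves* the exponent $E$ if there are $\Delta>0$ and Borel alarm sets $B_n$ with
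$$\inf_{m\ge n}\mathbb P_m\big((S,\bar G)\in B_n\big)\to1,\qquad \mathbb P_0\big((S,\bar G)\in B_n^\Delta\big)\le e^{-nE}\ \text{ for large } n. \tag{1}$$
Let $\mathcal E$ be the supremum of such $E$. The *efficiency* of the monitor is $\mathcal E/D\in[0,1]$. Its reciprocal is the factor by which an anomaly must be older, compared with the full log, to be detected at the same false alarm probability.

**One Reverse Return.** Define
$$\kappa\doteq\max_{\mu>0}\frac{2(1-e^{-\mu})^2}{\mu}=0.8145\ldots,$$
with maximizer $\mu_*\approx1.2564$.

**Theorem 1.** *For every $p$ and $q$, some monitor of size 1 has efficiency at least $\kappa$. If $\|q/p-1\|_\infty\le\delta$, every monitor of size 1 has efficiency at most $\kappa+O(\delta)$, with an absolute implied constant.*

Thus the worst case over anomalies is exactly $\kappa$ in every system. The design rests on the following fact, which gives any likelihood ratio the form of a Gaussian one.

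**Proposition 1.** *Let $P,Q$ be positive probability vectors on a finite set and let $\rho\doteq Q/P$. Define*
$$A\doteq\frac{2(\rho\log\rho-\rho+1)}{\rho-1},\qquad f\doteq A-\mathbb E_PA,\qquad c\doteq f-\log\rho,$$
*with $A\doteq0$ where $\rho=1$. Then $c\ge0$, $\mathbb E_Qf=2\,\mathrm{KL}(Q\|P)$, $\mathbb E_Qc=\mathrm{KL}(Q\|P)$, and*
$$\mathbb E_P\,e^{zf-z^2c}\le1\quad\text{for all }z\in\mathbb R .$$

For each state $s$, we apply Proposition 1 to $\bar P_p$ and $\bar P_q$ on $\{y:y^+=s\}$. This defines $f$ and $c$ on $\mathcal Y$, and we set
$$r^n\doteq f/n,\qquad \gamma^n\doteq\sqrt{1-2\mu_*c/(nD)}. \tag{2}$$
With this choice, the distributional reverse Bellman operator preserves a sub-Gaussian bound, whatever the mixing time of the chain. The test is a threshold on $\bar G$.

For example, suppose the fault changes the microdrone's clockwise probability from 0.1 to 0.5. Then $(f,c)\approx(2.299,\,0.689)$ for the clockwise action and $(-0.255,\,0.332)$ for the other.

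**Two Reverse Returns.** Let $\ell\doteq P_q/P_p$ and $D'\doteq-\langle p,\log\ell\rangle>0$. Define
$$x\doteq\frac{\log\ell+D'}{D+D'},\qquad L\doteq\|x\|_\infty,\qquad U(t)\doteq\int_0^t x(Y_{\lceil n\tau\rceil})\,d\tau .$$
Here $t$ measures age in units of $n$ steps. We have $\langle p,x\rangle=0$ and $\langle q,x\rangle=1$, so $L\geq 1$, and an anomaly of age $nT$ makes $U$ close to $U^T(t)\doteq\min(t,T)$.

When $\lambda-\beta x>0$, the pair $\gamma^n\doteq e^{-(\lambda-\beta x)/n}$, $r^n\doteq(1-\gamma^n)/(\lambda-\beta x)$ has the reverse return
$$\bar G[\lambda,\beta]=\int_0^\infty e^{-\lambda t+\beta U(t)}\,dt . \tag{3}$$
This is exact, as one sees by integrating over each interval of length $1/n$. In particular,
$$W\doteq\bar G[\mu+1,1]+\bar G[\mu-1,-1]-\frac2\mu=2\int_0^\infty e^{-\mu t}\big(\cosh(U(t)-t)-1\big)\,dt .$$
The integrand is nonnegative, so deviations at different times cannot cancel. A small $W$ therefore certifies that evidence has accumulated at the anomalous rate for a long time.

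**Theorem 2.** *For $\mu\ge L+2$, these two reverse returns, with an alarm when $W\le3e^{-\mu}/\mu^3$, have efficiency at least $1-(3+2D'/D)/\mu$.*

**Three and Four Reverse Returns.** In Theorem 2, the design has to change as the required efficiency approaches 1. Four reverse returns can be fixed once, and only the test and its resolution need to be refined.

**Theorem 3.** *For every $p$ and $q$, with $\lambda\doteq3L+1$, the monitor*
$$\big(\bar G[\lambda+1,3],\ \bar G[\lambda+1,2],\ \bar G[\lambda,2],\ \bar G[\lambda,1]\big)$$
*has efficiency 1. Every monitor of size at most 3 has efficiency strictly less than 1.*

The reason for the number four is that the graph of $U^T$ lies on two crossing lines. A nontrivial sum of four exponentials in $(t,U)$ can vanish on both lines, and a sum of three cannot.

**Unknown Anomalies.** The designs above depend on $q$. This dependence can be removed with about two reverse returns per free parameter.

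**Theorem 4.** *For every $p$ and $\epsilon>0$, there is a monitor of size $2N+1$ with the following property. For every $E>\epsilon$, a single alarm set satisfies Eq (1) with exponent $E-\epsilon$ for all $q$ with $I(q)\ge E$. Conversely, every monitor of size less than $N$ has $\mathcal E=0$ against some $q$.*

**Imitating an Anomaly.** All our negative results exhibit a nominal history that is not too improbable and yields the same reverse returns as the anomaly.

Write $\varepsilon_i^n\doteq\|1-\gamma_i^n\|_\infty$. Every monitor has a subsequence along which each reverse return is of one of three kinds:

- *fast*, if $n\varepsilon^n_i\to\infty$;
- *slow*, if $n\varepsilon^n_i\to0$;
- *regular*, if $nr_i^n\to f_i$ and $n(1-\gamma_i^n)\to c_i\not\equiv0$.

Fix such a subsequence. A *schedule* is a measurable map $t\mapsto\nu_t$ from $[0,\infty)$ into a compact subset of $\mathcal M$. For regular $i$, define
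$$\Phi_i(\nu)\doteq\int_0^\infty\langle\nu_t,f_i\rangle\, e^{-\int_0^t\langle\nu_\tau,c_i\rangle d\tau}dt,\qquad J(\nu)\doteq\int_0^\infty I(\nu_t)\,dt .$$
Let $\nu^T$ be the schedule that equals $q$ on $[0,T)$ and $p$ elsewhere.

**Proposition 2.** *If a schedule $\nu$ satisfies $\Phi_i(\nu)=\Phi_i(\nu^1)$ for every regular $i$, then $\mathcal E\le J(\nu)$.*

One consequence is that our guarantees need nonconstant discounts.

**Proposition 3.** *For every $k$ and $\epsilon>0$, there is a two-state MDP with a policy anomaly against which every monitor of size $k$ with constant discounts has efficiency at most $\epsilon$.*

Proposition 3 is proved in Appendix A, and the other statements in Appendix B.

## 4 Related Work

Anomaly detection with reverse returns is due to Zhang et al. (2020), who demonstrate it empirically. With a constant discount, a reverse return is the exponentially weighted moving average (EWMA) of Roberts (1959). The number $\kappa$ is known in that literature as the asymptotic efficiency of the optimally tuned EWMA for a Gaussian mean shift (Srivastava and Wu, 1993; see also Novikov, 1990). Other specific models have been analyzed, e.g., exponential data by Polunchenko et al. (2013). The new content of Theorem 1 is that a suitable discount function secures the Gaussian value in every finite ergodic chain, and that no design improves the worst case. By Proposition 3, EWMAs have no such guarantee.

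Keriven et al. (2020) compare two averages with constant discounts. Capizzi and Masarotto (2003) and Jiang and Bodenham (2026) adapt the forgetting factor using the running statistic, which makes the recursion nonlinear. We know of no earlier counterpart to Theorems 2–4.

Outside the class of reverse returns, the optimal rate is well understood, both for known anomalies (Page, 1954; Shiryaev, 1963; Lai, 1998) and for unknown ones (Hoeffding, 1965; see Sethi et al., 2026, for Markovian data). For a known anomaly, CUSUM and the Shiryaev–Roberts statistic each need only one scalar. However, the former is nonlinear, and the latter is the reverse return recursion with $r=\gamma=\ell$, so its discount exceeds 1. Neither is covered by the contraction and convergence results of Zhang et al. (2020).

A monitor is also a diagonal selective state-space model. Eq (3) is an instance of the path functionals studied by Muca Cirone et al. (2024), who characterize what such models can approximate with unbounded width. We determine the width needed for a statistical task.

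The inequality in Proposition 1 is the canonical assumption of de la Peña et al. (2004). Our proof follows the method of Delyon (2009) and Bercu and Touati (2019), who bound $e^{z-az^2}$ by a quadratic that touches it at zero. We use a quadratic with a second point of contact, so that none of the relative entropy is lost. When $Q$ swaps the two masses of a two-point $P$, Proposition 1 reduces to the inequality of Kearns and Saul (1998). Proposition 2 uses the standard change-of-measure argument of large deviations theory.

## 5 Conclusion

We have quantified the exchange between memory and accuracy in anomaly detection with reverse returns. One keeps 81.45% of the exponent of the full log in the worst case, two keep almost all of it, and four keep all of it.

These results are asymptotic, and we report no experiments. In particular, Theorems 2 and 4 use a resolution that is exponentially small in $\mu$, and we make no claim about their performance at moderate $n$. Finite-sample designs, and the gap between $N$ and $2N+1$, remain open.

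## Broader Impact

The results can guide the choice of monitors for devices with little memory. Their false alarm guarantees assume a correct Markov model of nominal behavior and may fail without one.

## References

- Bercu, B. and Touati, T. (2019). New insights on concentration inequalities for self-normalized martingales. *Electron. Commun. Probab.* 24.
- Capizzi, G. and Masarotto, G. (2003). An adaptive exponentially weighted moving average control chart. *Technometrics* 45.
- de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Jiang, Q. and Bodenham, D. (2026). Adaptive online kernel changepoint detection. arXiv:2609.22545.
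- Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Keriven, N., Garreau, D., and Poli, I. (2020). NEWMA: a new method for scalable model-free online change-point detection. *IEEE Trans. Signal Process.* 68.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.
- Muca Cirone, N., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. (2024). Theoretical foundations of deep selective state-space models. *NeurIPS*.
- Novikov, A. (1990). On the first passage time of an autoregressive process over a level and an application to a "disorder" problem. *Theory Probab. Appl.* 35.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Polunchenko, A. S., Sokolov, G., and Tartakovsky, A. G. (2013). Optimal design and analysis of the exponentially weighted moving average chart for exponential data. arXiv:1307.7126.
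- Roberts, S. W. (1959). Control chart tests based on geometric moving averages. *Technometrics* 1.
- Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.
- Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8.
- Srivastava, M. S. and Wu, Y. (1993). Comparison of EWMA, CUSUM and Shiryayev-Roberts procedures for detecting a shift in the mean. *Ann. Statist.* 21.
- Zhang, S., Veeriah, V., and Whiteson, S. (2020). Learning retrospective knowledge with reverse reinforcement learning. *NeurIPS*.

## A Failure of Constant Discounts

We prove Proposition 3 with an anomaly that is visible in only one state, which it visits rarely.

*Proof.* **The system.** State 1 has two self-loops $y_a,y_b$. State 2 has one self-loop. There is one switching transition in each direction. Each transition is a separate action, so every anomaly is a policy anomaly.

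For $0<\theta<\alpha/2\le1/4$, let $\omega_\alpha$ be the flow that gives mass $\theta$ to each switch, $(\alpha-\theta)/2$ to each of $y_a,y_b$, and the rest to the loop at state 2. Let $\xi\doteq\mathbb 1_{y_a}-\mathbb 1_{y_b}$, and set
$$p\doteq\omega_{1/2},\qquad q\doteq\omega_\alpha+\tfrac\alpha8\xi .$$
For fixed $\alpha$ and $\theta\to0$, uniformly in $|z|\le\alpha/4$,
$$I(\omega_\alpha+z\xi)\to\alpha\,\psi(2z/\alpha),\qquad \psi(b)\doteq\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b).$$
We have $b^2/2\le\psi(b)\le b^2$. In particular, $D\ge\alpha/32-o(1)$.

**Moving the evidence into the past.** The regular reverse returns have constant $c_i=\lambda_i>0$. Fix $\eta\in(0,1)$ and choose $\Lambda$ with $2^ke^{-\Lambda\eta/k}\le\eta$. Let $h_i\doteq1$ if $\lambda_i\le\Lambda$, and $h_i\doteq-\eta/k$ otherwise. With $(\mathsf T_h\phi)(t)\doteq\phi(t-h)$, define
$$v\doteq\mathbb 1_{[0,1)}-\prod_i\big(1-e^{\lambda_ih_i}\mathsf T_{h_i}\big)\mathbb 1_{[\eta,1)} .$$
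This function is supported in $[0,k+1]$. The $i$-th factor annihilates the Laplace transform at $\lambda_i$, so $\int(v-\mathbb 1_{[0,1)})e^{-\lambda_it}dt=0$ for each $i$.

Expand the product. Terms containing a unit shift vanish on $[0,1)$. The other terms, apart from the identity, have coefficients of size at most $e^{-\Lambda\eta/k}$. Hence $|v|\le\mathbb 1_{[0,\eta)}+\eta$ on $[0,1)$, which gives $\int_0^1v^2\le5\eta$. On $[1,\infty)$ we have $|v|\le M\doteq2^ke^{k\Lambda}$. These bounds do not depend on the monitor.

**The schedule.** Take $\alpha\le1/M$. Let $\nu_t\doteq\omega_\alpha+\frac\alpha8v(t)\xi$ for $t<1$ and $\nu_t\doteq p+\frac\alpha8v(t)\xi$ for $t\ge1$. Then
$$\Phi_i(\nu)-\Phi_i(\nu^1)=\tfrac\alpha8\langle\xi,f_i\rangle\int(v-\mathbb 1_{[0,1)})e^{-\lambda_it}dt=0,$$
and $J(\nu)\le5\alpha\eta/16+k\alpha^2M^2/8+o(1)$. Proposition 2 bounds the efficiency by $10\eta+4k\alpha M^2+o(1)$, uniformly over monitors. We choose $\eta$, then $\alpha$, then $\theta$ small enough. ∎

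## B Proofs

We first collect some estimates. Suppose each transition is generated by the kernel of a flow in a fixed compact subset of $\mathcal M$. Write $\varepsilon\doteq\|1-\gamma\|_\infty$. In any $|\mathcal S|$ consecutive steps, a transition minimizing $\gamma$ occurs with probability at least some $\theta>0$, conditionally on the earlier history. Hence $\mathbb E\prod_{i\le j}\gamma(Y_i)\le(1-\theta\varepsilon)^{\lfloor j/|\mathcal S|\rfloor}$. Since $\|r\|_\infty=O(\varepsilon)$, there is $C_0$, independent of $n$ and $j_0\ge0$, such that
$$\mathbb E\sum_{j>j_0}|r(Y_j)|\prod_{i<j}\gamma(Y_i)\le C_0e^{-\varepsilon j_0/C_0}. \tag{4}$$

Let $Z(t)\doteq(D+D')U(t)-D't$. Then $nZ(j/n)=\sum_{i\le j}\log\ell(Y_i)$, whose exponential has mean 1 under $\mathbb P_0$. As $Z$ is piecewise linear, Markov's inequality gives, for $z>0$,
$$\mathbb P_0\Big(\max_{t\le t_1}Z(t)\ge z\Big)\le\lceil nt_1\rceil e^{-nz}. \tag{5}$$
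For any law $\mathbb P'$ and event $F$, the data processing inequality gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\ge\mathbb P'(F)\log\frac1{\mathbb P_0(F)}-\log2. \tag{6}$$

Call a schedule *simple* if it is a step function with finitely many pieces and equals $p$ for large $t$. For such $\nu$, let $\mathbb P^{\nu,n}$ be the law of the chain that is stationary with flow $p$ in the remote past and generates $Y_j$ with the forward kernel of $\nu_{(j-1)/n}$.

**Lemma 1.** *A regular reverse return converges in probability to $\Phi_i(\nu)$ under $\mathbb P^{\nu,n}$ for simple $\nu$, and to $\Phi_i(\nu^T)$ under $\mathbb P_m$ when $m/n\to T\in[1,\infty]$.*

*Proof.* Apply the ergodic theorem on each piece of the schedule. For every $\phi:\mathcal Y\to\mathbb R$, it gives
$$\frac1n\sum_{j\le nt}\phi(Y_j)\to\int_0^t\langle\nu_\tau,\phi\rangle d\tau$$
in probability. The increments are bounded, so the convergence is uniform on compact intervals. Taking $\phi=c_i$ shows that $\prod_{j<nt}\gamma_i^n(Y_j)$ converges in the same sense to the Lipschitz function $\exp(-\int_0^t\langle\nu_\tau,c_i\rangle d\tau)$. Taking $\phi=f_i$ and summing by parts gives convergence of the first $\lfloor nt_1\rfloor$ terms of $\bar G_i$ to the integral over $[0,t_1]$. Eq (4) controls the remainder as $t_1\to\infty$. ∎

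Every sequence $m_n\ge n$ has a subsequence along which $m_n/n$ converges in $[1,\infty]$. So for a monitor whose reverse returns are all regular, a fixed alarm set satisfies the first condition of Eq (1) whenever its interior contains $\Phi(\nu^T)$ for all $T\in[1,\infty]$. All our alarm sets are of this form and ignore $S$.

### B.1 Proof of Proposition 1

*Proof.* Put $C\doteq A-\log\rho$ and $K\doteq\rho-1-A$. Where $\rho=1$, all of $A,C,K$ vanish. Where $\rho=e^{2v}\ne1$,
$$C=2(v\coth v-1)>0,\qquad K=\frac{2\rho(\sinh2v-2v)}{\rho-1}>0 .$$
We claim that, pointwise,
$$e^{Az-Cz^2}\le1+Az+Kz^2\quad\text{for all }z\in\mathbb R. \tag{7}$$
Assume $\rho\ne1$ and let $\varphi(z)\doteq(1+Az+Kz^2)e^{-Az+Cz^2}$. Then $\varphi(0)=\varphi(1)=1$. The derivative $\varphi'$ has the sign of the cubic
$$A+2Kz+(2Cz-A)(1+Az+Kz^2),$$
whose leading coefficient $2CK$ is positive. The cubic vanishes at 0. At 1 it equals $A(\rho-1)-2(\rho\log\rho-\rho+1)=0$. By Rolle's theorem, its third root lies in $(0,1)$. Hence 0 and 1 are the global minimizers of $\varphi$, which proves Eq (7).

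Let $\bar K\doteq\mathbb E_PK\ge0$. Since $\mathbb E_P(A+K)=0$, we have $f=A+\bar K$ and $c=C+\bar K\ge0$. By Eq (7),
$$\mathbb E_Pe^{zf-z^2c}\le\big(1-(z-z^2)\bar K\big)e^{(z-z^2)\bar K}\le1 .$$
Finally, $\mathbb E_Qf=\mathbb E_P[(\rho-1)A]=2\,\mathrm{KL}(Q\|P)$. Subtracting $\mathbb E_Q\log\rho$ gives $\mathbb E_Qc$. ∎

### B.2 Proof of Proposition 2

*Proof.* Suppose $E$ is achieved with $\Delta$ and $B_n$, and fix $\eta>0$. Replace $\nu$ by $q$ on a short interval $[0,t_0)$ and by $p$ on a remote interval $[t_1,\infty)$, with $t_0<1<t_1$. In between, approximate it in $L^1$ by a step function. The rates $\langle\nu_t,c_i\rangle$ are bounded away from zero, so dominated convergence gives a simple schedule $\nu'$ with
$$J(\nu')\le J(\nu)+\eta,\qquad|\Phi_i(\nu')-\Phi_i(\nu^1)|<\Delta/2\ \text{ for regular } i .$$

We couple $\mathbb P_n$ and $\mathbb P^{\nu',n}$. The chains agree until $\lceil nt_1\rceil$ steps before the inspection and then run independently. In the last $\lfloor nt_0\rfloor$ steps both use $P_q$, and once they meet in this period they move together. By ergodicity, with probability tending to 1 they share the last $\lfloor nt_0/2\rfloor$ transitions, and hence $S$. We compare their reverse returns.

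- A fast one has a difference tending to 0 in probability, by Eq (4) with $j_0=\lfloor nt_0/2\rfloor$.
- A slow one has a common value $G'$ when the chains separate, and $\mathbb E|G'|\le C_0$. In each chain it then moves by at most $\lceil nt_1\rceil(\|r_i^n\|_\infty+\varepsilon_i^n|G'|)$, which tends to 0 in probability.
- A regular one differs by less than $\Delta$ with probability tending to 1, by Lemma 1.

Therefore $\mathbb P^{\nu',n}((S,\bar G)\in B_n^\Delta)\to1$ along the subsequence. The chain rule and the ergodic theorem give $\mathrm{KL}(\mathbb P^{\nu',n}\|\mathbb P_0)=nJ(\nu')+o(n)$. Eq (6) now yields $E\le J(\nu)+\eta$. ∎

We will apply Proposition 2 to schedules of the form $\nu_t=p+u(t)(q-p)$. For these, write
$$\lambda_i\doteq\langle p,c_i\rangle>0,\qquad\mu_i\doteq\langle q,c_i\rangle>0,\qquad\beta_i\doteq\lambda_i-\mu_i,\qquad V(t)\doteq\int_0^tu .$$
Since $\int_0^\infty(\lambda_i-\beta_iu)e^{-\lambda_it+\beta_iV}dt=1$, the value $\Phi_i(\nu)$ is an affine function of
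$$\Psi_i(u)\doteq\int_0^\infty u(t)e^{-\lambda_it+\beta_iV(t)}dt .$$
With $\iota(u)\doteq I(p+u(q-p))$, Proposition 2 becomes
$$\Psi_i(u)=\Psi_i(\mathbb 1_{[0,1)})\ \text{ for all regular } i\quad\Longrightarrow\quad\mathcal E\le\int_0^\infty\iota(u(t))\,dt. \tag{8}$$

### B.3 Proof of Theorem 1

*Proof.* **Lower bound.** Use the design in Eq (2), and put $\sigma^2\doteq D/(2\mu_*n)$, so that $\sigma^2(1-\gamma^2)=c/n^2$. Let $\bar G^{(j)}$ be the sum of the first $j$ terms of $\bar G$. We show by induction that
$$\mathbb E_0[e^{z\bar G^{(j)}}\mid S=s]\le e^{z^2\sigma^2}\quad\text{for all }z,s.$$
This is clear for $j=0$. Under $\mathbb P_0$, the sequence $Y_1,Y_2,\dots$ is generated by $\bar P_p$. Conditioning on $Y_1$ and using Proposition 1,
$$\begin{aligned}\mathbb E_0[e^{z\bar G^{(j+1)}}\mid S=s]&\le\sum_{y^+=s}\bar P_p(y)e^{zr(y)+z^2\gamma(y)^2\sigma^2}\\&=e^{z^2\sigma^2}\sum_{y^+=s}\bar P_p(y)e^{(z/n)f(y)-(z/n)^2c(y)}\le e^{z^2\sigma^2}.\end{aligned}$$
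Fatou's lemma and the Chernoff bound give $\mathbb P_0(\bar G\ge b)\le e^{-n\mu_*b^2/(2D)}$ for $b>0$.

The functions $\log(\bar P_q/\bar P_p)$ and $\log\ell$ differ by $h(y^-)-h(y^+)$, where $h\doteq\log(d_q/d_p)$. So both have mean $D$ under $q$. Averaging Proposition 1 over states gives $\langle p,f\rangle=0$, $\langle q,f\rangle=2D$ and $\langle q,c\rangle=D$. As $n(1-\gamma^n)\to\mu_*c/D$, for $T\ge1$ we have
$$\Phi(\nu^T)=\int_0^T2De^{-\mu_*t}dt\ge b_*\doteq2D(1-e^{-\mu_*})/\mu_* .$$
For small $\Delta$, the alarm $\bar G\ge b_*-\Delta$ thus achieves the exponent $\mu_*(b_*-2\Delta)^2/(2D)$. This tends to $\kappa D$ as $\Delta\to0$.

**Upper bound.** We may assume that $\delta$ is small. If the reverse return is not regular, Eq (8) with $u=0$ gives $\mathcal E=0$. Otherwise, drop the index $i$ and note that $|\beta|\le\delta\lambda$. We define $u$ through a new time variable $\tau\geq 0$:
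$$v\doteq2(1-e^{-\mu})e^{-\tau},\qquad u\doteq\frac{\lambda v}{\mu+\beta v},\qquad dt\doteq\frac{d\tau}{\lambda-\beta u}.$$
Since $0<v<2$, we have $u=(1+O(\delta))v\in[0,3]$ and $dt=(1+O(\delta))\,d\tau/\mu$. In particular, $u$ defines a schedule. Moreover, $\tau=\lambda t-\beta V(t)$ and $u\,dt=v\,d\tau/\mu$. Hence
$$\Psi(u)=\frac1\mu\int_0^\infty ve^{-\tau}d\tau=\frac{1-e^{-\mu}}\mu=\Psi(\mathbb 1_{[0,1)}).$$

For the flow $\nu=p+u(q-p)$ with $u\in[0,3]$, we have $d_\nu=(1+O(\delta))d_p$ and
$$\frac{P_\nu(y)}{P_p(y)}-1=\frac{u\,d_q(y^-)}{d_\nu(y^-)}\,(\ell(y)-1),\qquad \ell(y)-1=O(\delta).$$
The expansion $(1+z)\log(1+z)-z=\frac12z^2(1+O(z))$ gives $\iota(u)=\frac12(1+O(\delta))u^2\langle p,(\ell-1)^2\rangle$. Comparing with $u=1$, we get $\iota(u)=(1+O(\delta))u^2D$. By Eq (8),
$$\mathcal E\le(1+O(\delta))\frac D\mu\int_0^\infty v^2d\tau=(1+O(\delta))\,D\,\frac{2(1-e^{-\mu})^2}{\mu}\le(\kappa+O(\delta))D .\qquad∎$$

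### B.4 Proof of Theorem 2

*Proof.* Let $w\doteq e^{-\mu}/\mu^3$, and note that $\mu\ge3$. On the path $U^T$ with $T\ge1$,
$$W=\frac{2e^{-\mu T}}{\mu(\mu^2-1)}\le\frac94w<3w,$$
so the anomaly is detected.

With $\Delta\doteq w/2$, the enlarged alarm implies $W\le4w$. Since $2(\cosh z-1)\ge z^2$, we then have $\int_{1-1/\mu}^1(U(t)-t)^2dt\le4/\mu^3$. So some $t\in[1-1/\mu,1]$ has $|U(t)-t|\le2/\mu$. At this $t$,
$$Z(t)=Dt+(D+D')(U(t)-t)\ge D-(3D+2D')/\mu .$$
Eq (5) completes the proof. ∎

### B.5 Proof of Theorem 3

*Proof.* **Four suffice.** Let $\mathcal U$ be the set of $L$-Lipschitz paths on $[0,\infty)$ with $U(0)=0$. It is compact under locally uniform convergence. By Eq (3), the monitor is a continuous map $g:\mathcal U\to\mathbb R^4$ that does not depend on $n$. The set $\Gamma\doteq\{g(U^T):T\in[1,\infty]\}$ is compact. We claim that, for $U\in\mathcal U$,
$$g(U)\in\Gamma\quad\Longrightarrow\quad Z(t)\ge D\ \text{ for some }t. \tag{9}$$

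Suppose $g(U)=g(U^T)$. If $U(t)\ge\max(t,T)$ for some $t$, then $Z(t)=DU(t)+D'(U(t)-t)\ge D$. Otherwise $U(t)<\max(t,T)$ for all $t$. With the convention $e^{-\infty}=0$, define
$$F(t,z)\doteq\tfrac13e^{3z-t-T}-\tfrac12e^{2z-t}-\tfrac12e^{2z-T}+e^z .$$
Then $\partial_zF=e^z(e^{z-t}-1)(e^{z-T}-1)$. So on $z<\max(t,T)$, the unique maximizer of $F(t,\cdot)$ is $\min(t,T)=U^T(t)$. The integral $\int_0^\infty e^{-\lambda t}F(t,U(t))\,dt$ is a linear function of $g(U)$, so it takes the same value at $U$ and $U^T$. By continuity, $U=U^T$, and $Z(1)=D$. This proves Eq (9).

Fix $z\in(0,D)$. There are $\Delta>0$ and $t_1$ such that $\mathrm{dist}(g(U),\Gamma)\le2\Delta$ implies $\max_{t\le t_1}Z(t)\ge z$. Indeed, a limit point of counterexamples with $\Delta\to0$ and $t_1\to\infty$ would contradict Eq (9). We raise an alarm when $\mathrm{dist}(\bar G,\Gamma)<\Delta$. This detects the anomaly, and by Eq (5) it achieves every exponent below $z$. Hence $\mathcal E=D$.

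**Three do not.** If no reverse return is regular, then $\mathcal E=0$. Otherwise, since $\Psi_i$ depends only on $(\lambda_i,\mu_i)$, we discard repetitions and assume that these pairs are distinct. Let
$$H_i(t)\doteq e^{-\lambda_it+\beta_i\min(t,1)},$$
which equals $e^{-\mu_it}$ on $(0,1)$ and $e^{\beta_i}e^{-\lambda_it}$ on $(1,2)$.

The $H_i$ are linearly independent on $(0,1)\cup(1,2)$. In a nontrivial relation, each participating index would have to share its $\mu_i$ with another participant, and also its $\lambda_i$ with another participant. With at most three indices, all participants would have the same pair, a contradiction.

We can therefore choose smooth $h_j$, compactly supported in $(0,1)\cup(1,2)$, with $\int H_ih_j=\mathbb 1_{i=j}$. Choose also a smooth $h_0$, compactly supported in $(0,2)$, with $h_0(1)=-1$. Consider
$$u\doteq\mathbb 1_{[0,1)}+h',\qquad h\doteq\eta h_0+\sum_{j\geq1}a_jh_j .$$
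For small $(\eta,a)$, this defines a schedule because $\mathcal M$ is relatively open. Integration by parts shows that the derivative of $\Psi_i$ at $\mathbb 1_{[0,1)}$ in the direction $h'$ is
$$\int(h'+\beta_i\mathbb 1_{[0,1)}h)H_i=\lambda_i\int hH_i .$$
The implicit function theorem thus gives $a=O(\eta)$ for which every $\Psi_i$ is unchanged.

The function $\iota$ is smooth and nonnegative near $[0,1]$, and convex by the log-sum inequality. It has $\iota(0)=\iota'(0)=0$ and $\iota(1)=D$, so $\iota'(1)\ge D$. Since $\int_0^1h'=h(1)=-\eta$, Eq (8) gives
$$\mathcal E\le D-\eta\,\iota'(1)+O(\eta^2)<D$$
for small $\eta>0$. ∎

### B.6 Proof of Theorem 4

*Proof.* **A bound on false alarms.** Extend $I$ continuously to all probability vectors on $\mathcal Y$ by using the marginal of $y^-$ for $d_\nu$. Let $\hat\nu_n$ be the empirical distribution of $Y_1,\dots,Y_n$. Given its initial state, a path with empirical distribution $\nu$ has nominal probability $e^{-nI(\nu)}$ times its probability under $P_\nu$. Summing over paths and over the possible $\nu$ gives the usual bound of the method of types:
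$$\mathbb P_0\big(I(\hat\nu_n)\ge z\big)\le(n+1)^{|\mathcal Y|}e^{-nz}. \tag{10}$$

In this proof, let $x(y)\in\mathbb R^N$ be the orthogonal projection of $\mathbb 1_y$ onto the linear space parallel to $\mathcal M$, and define the vector path $U$ from $x$ as before. Then $|x|\le1$, $U(1)=\langle\hat\nu_n,x\rangle$, and $\nu\mapsto\langle\nu,x\rangle$ is injective on $\overline{\mathcal M}$. The two state marginals of $\hat\nu_n$ differ by at most $1/n$ in each coordinate. By compactness and continuity of $I$, we can fix $\mu\ge2$ such that, for all $n\ge\mu$ and $\nu\in\overline{\mathcal M}$,
$$|U(1)-\langle\nu,x\rangle|\le6/\mu\quad\Longrightarrow\quad I(\hat\nu_n)\ge I(\nu)-\epsilon/2. \tag{11}$$

**The monitor.** Let $\xi_0,\dots,\xi_N\in\mathbb R^N$ be the vertices of a regular simplex with $\sum_i\xi_i=0$ and $\sum_i\xi_i\xi_i^\top=\mathrm{Id}$, so that $|\xi_i|\le1$. For $\beta\in(0,1)$, take
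$$\bar G_i\doteq\int_0^\infty e^{-\mu t+\beta^2\xi_i^\top U(t)}dt\quad(0\le i\le N),\qquad\bar G'\doteq\int_0^\infty e^{-(\mu+\beta)t}U(t)\,dt .$$
The $\bar G_i$ are reverse returns by Eq (3). The $N$ coordinates of $\bar G'$ are reverse returns with $\gamma=e^{-(\mu+\beta)/n}$ and $r=(1-\gamma)x/(\mu+\beta)^2$. Since $|U(t)|\le t$, Taylor expansion gives, uniformly over paths,
$$2\beta^{-4}\Big(\sum_i\bar G_i-\frac{N+1}\mu\Big)=\int_0^\infty e^{-\mu t}|U|^2dt+O(\beta^2),$$
$$\beta^{-3}\sum_i\xi_i\bar G_i-\beta^{-1}\bar G'=\int_0^\infty te^{-\mu t}U\,dt+O(\beta).$$
Let $w\doteq e^{-\mu}/\mu^3$ and fix $\beta$ small enough. Expanding the square, we obtain affine functions $W_z$ of the $2N+1$ reverse returns, with coefficients bounded uniformly in $|z|\le1$, such that
$$\Big|W_z-\int_0^\infty e^{-\mu t}|U(t)-zt|^2dt\Big|\le w .$$

**The test.** We raise an alarm if $W_z\le10w$ for some $z=\langle\nu,x\rangle$ with $\nu\in\overline{\mathcal M}$ and $I(\nu)\ge E$.

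Suppose $I(q)\ge E$ and take $z=\langle q,x\rangle$. The limiting path of the schedule $\nu^T$ satisfies $|U(t)-zt|\le2(t-T)_+$. For $T\ge1$, the integral is therefore at most $8w$, and $W_z\le9w$. So $q$ is detected.

For small $\Delta$, the enlarged alarm implies that the integral is at most $16w$ for some admissible $z$. As in Section B.4, some $t\in[1-1/\mu,1]$ then has $|U(t)-zt|\le4/\mu$. Since $U(t)-zt$ is 2-Lipschitz, $|U(1)-z|\le6/\mu$. Eqs (10) and (11) bound the probability of this event by $e^{-n(E-\epsilon)}$ for large $n$.

**The converse.** Let the monitor have size less than $N$. The subsequence that classifies its reverse returns does not depend on $q$. For regular $i$, let $g_i\doteq\langle p,f_i\rangle/\langle p,c_i\rangle$. The linear equations $\langle\nu,f_i-g_ic_i\rangle=0$ hold at $p$, and there are fewer than $N$ of them. So they also hold at some $q\in\mathcal M\setminus\{p\}$. For this $q$, both $\nu^1$ and the constant schedule $p$ have $\Phi_i=g_i$. The constant schedule has $J=0$, so Proposition 2 gives $\mathcal E=0$. ∎
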